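# $\mathcal M$-decomposability without symmetry: the optimal inequality for unimodal densities in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Chia and Nakano showed that the standard deviation of a symmetric unimodal density is at most the sum of the standard deviations of its mixture components. We remove the assumption of symmetry. For every unimodal density on the line with finite variance, and any finite number of arbitrary components, the inequality holds with an explicit factor $C=1.1867\ldots$ on the sum. No smaller factor is possible, even for two components.

**Keywords** $\mathcal M$-decomposability · Unimodal densities · Optimal constant · Criterion for multimodality

## 1 Introduction

Unimodality is a natural non-parametric description of a single cluster. Symmetry is a much less natural requirement, since waiting times, sizes and incomes are usually skewed. A criterion for splitting a density into clusters should therefore be able to tell multimodality from skewness.

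Chia and Nakano (2009) call a density $f$ *$\mathcal M$-decomposable* if it is a mixture of densities $g,h$ whose standard deviations satisfy $\sigma_f>\sigma_g+\sigma_h$. Their main theorem says that a symmetric unimodal density with finite variance never has this property. Their sequel (Chia and Nakano 2008) covers any finite number of components and elliptical unimodal densities in any dimension. Both results need symmetry, and the first paper gives a skewed unimodal counterexample.

Two other results are related. Jacobson (1969) proved that a unimodal density on an interval of length $\ell$ has variance at most $\ell^2/9$. This gives the factor $2/\sqrt3=1.1547\ldots$ when the components are uniform on adjacent intervals. Boedihardjo and Xie (2026) bound the separation of two components whose mixture is log-concave, with unspecified constants. To our knowledge, the optimal factor for unimodal densities has not been found before. We determine it here. It exceeds $2/\sqrt3$ and does not grow with the number of components.

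Section 2 defines the constant. Section 3 describes extremal decompositions. Its first-order step adapts two classical tools, Khinchin's representation by uniforms (see Dharmadhikari and Joag-Dev 1988) and the polynomial multipliers of moment problems (Karlin and Studden 1966). Section 4 proves the main inequality and its optimality. Section 5 illustrates its use, and Sect. 6 concludes.

## 2 $\mathcal M$-decomposability of skewed densities

It is convenient to allow an atom at the mode. A law $P$ is *unimodal* with mode $m$ if $P=s\delta_m+f(x)\,dx$, where $f$ is non-decreasing to the left of $m$ and non-increasing to the right. We use two known facts. Weak limits of unimodal laws are unimodal (Dharmadhikari and Joag-Dev 1988, Chap. 1). Every mode lies within $\sqrt3$ standard deviations of the mean (Johnson and Rogers 1951).

The mean and standard deviation of a finite measure are those of its normalization. A *decomposition* is a sum $P=P_1+\dots+P_k$ of non-zero measures. The component $P_i$ has mass $\alpha_i$, mean $\mu_i$ and standard deviation $\sigma_i$.

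**Definition 1** Let $C_k$ be the supremum of $\sigma_P/\sum_i\sigma_i$ over unimodal laws with $0<\sigma_P<\infty$ and decompositions with at most $k$ components.

Thus $1=C_1\le C_2\le\cdots$. The sum of $\delta_0$ and Lebesgue measure on $[0,x]$ has standard deviation $F(x)/\sqrt{12}$, where
$$F(x)=\frac{x^{3/2}\sqrt{x+4}}{1+x},\qquad F'(x)=\frac{\sqrt x\,(x^2+4x+6)}{(1+x)^2\sqrt{x+4}}.$$
Squaring shows that $F'(x)<1$ exactly when $6x^3+20x^2+19x<4$. Let $t_0=0.17614\ldots$ be the positive solution of $6x^3+20x^2+19x=4$. Then $x-F(x)$ increases up to $t_0$ and decreases afterwards. Define
$$\gamma=t_0-F(t_0)=0.04769\ldots,\qquad C=\max_{x\ge t_0}\frac{F(x)}{x-\gamma}=1.1867\ldots\tag{1}$$
The maximum is attained near $x=1.55$.

**Example 1** (Spike beside a uniform) Cut the unimodal law $\frac25\delta_0+\frac35\,\mathcal U(0,\frac32)$ at the point $1/6$. Since $F(1/6)=5/42$,
$$\frac{\sigma_P}{\sigma_1+\sigma_2}=\frac{F(3/2)}{3/2-1/21}=\frac{63\sqrt{33}}{305}>1.186.$$
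In particular $\gamma\ge1/21$ and $C>1.186$.

## 3 Representation of extremal decompositions

**Theorem 1** (Extremal decompositions) *Let $k\ge2$ and suppose that $C_k>C_{k-1}$. Then $R=C_k$ is finite and is attained by a law $P$ with mean $0$ and variance $1$. After a reflection if necessary, any such maximizer has $s>0$ and $-1<m<0$, and $f$ is a non-increasing step function on its support $[m,b]$. The components are the restrictions of $P$ to $k$ consecutive intervals, and the last one is uniform.*

The proof needs five lemmas, throughout which we assume $C_k>C_{k-1}$.

**Lemma 1** (Existence) *$C_k$ is finite and attained.*

*Proof* Take standardized laws and decompositions with $\sum\sigma_i\to1/C_k<1$, where $1/\infty=0$. Eventually there are exactly $k$ components, each with $\sigma_i\le1$.

As $|m|\le\sqrt3$, integrating $t^2f(t)$ between $x/2$ and $x$ gives $f(x)\le4/|x|^3$ for $|x|\ge4$. If $|\mu_i|\ge6$, Chebyshev's inequality yields
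$$\tfrac34\alpha_i\le P([\mu_i-2,\mu_i+2])\le16/(|\mu_i|-2)^3.$$
So $\alpha_i|\mu_i|^3$ is bounded. If $\alpha_i\to0$ along a subsequence, then $\int(1+x^2)\,dP_i\to0$. Merging $P_i$ into the heaviest component then raises $\sum\sigma_j$ by at most $o(1)$, contrary to $C_k>C_{k-1}$.

Hence, along a subsequence, the components converge weakly to non-zero measures $P_i$ whose sum $P$ is unimodal. First moments converge, and second moments tend to $\int x^2dP_i+v_i$ with $v_i\ge0$. Put $v=\sum v_i=1-\sigma_P^2$. By Minkowski's inequality,
$$C_k^{-2}=\Big(\sum\sqrt{\sigma_i^2+v_i/\alpha_i}\Big)^2\ge\Big(\sum\sigma_i\Big)^2+v\ge(1-v)C_k^{-2}+v.$$
Thus $v=0$. A unimodal law of variance $1$ is not purely atomic, so $\sum\sigma_i>0$. □

Fix a standardized maximizer. Merging two of its components must strictly increase $\sum\sigma_i$. For $\sigma_i>0$ define
$$p(x)=\frac{x^2-1}2,\qquad p_i(x)=R\,\frac{(x-\mu_i)^2-\sigma_i^2}{2\alpha_i\sigma_i},\qquad d_i=p_i-p,\qquad d=\min_i d_i .$$
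Note that $\int p_i\,dP_i=\int p_i'\,dP_i=0$. A *step* is a discontinuity of $f$ other than $m$; it may be an end of the support. The support of $P_i$ is its *cell*.

**Lemma 2** (First variation)

(a) *All $\sigma_i$ are positive, and the $d_i$ are distinct and strictly convex. Moreover $d_i'>0$ on $[\mu_i+\sigma_i,\infty)$ and $d_i'<0$ on $(-\infty,\mu_i-\sigma_i]$.*

(b) *$P_i$ is concentrated on $\{d_i=d\}$.*

(c) *$f$ is a step function with bounded support. At every step $z$ we have $d(z)=0$ and $\int_m^zd=0$.*

(d) *$s>0$ and $|m|<1$. One component, called modal, carries all the mass near $m$, and its cell contains no step.*

(e) *Each cell contains at most one step. A step $z>m$ in the cell of $P_i$ is the larger root of $d_i$.*

*Proof* Adding $\varepsilon\nu$ to $P_i$ changes $R\sigma_i$ at rate $\int p_i\,d\nu$ and changes $\sigma_P$ at rate $\int p\,d\nu$.

(a) Suppose $\sigma_1=0$, so that $P_1=\alpha_1\delta_m$. For $j\ne1$ we have $|m-\mu_j|>\sigma_j$, since otherwise $P_1+P_j$ has standard deviation at most $\sigma_j$. So $\sigma_j>0$ and $p_j(m)>0$. Transfer to $P_1$ all the mass $w$ in $0<|x-m|<\varepsilon$. Here $w\to0$ and $\varepsilon=O(w)$. The other standard deviations fall in total by at least a constant times $w$, while $\sigma_1$ becomes at most $\varepsilon\sqrt{w/\alpha_1}=o(w)$. This contradicts maximality.

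Strict convexity holds because $\alpha_i\sigma_i<1<R$. If $d_i=d_j$, the two components have the same mean and variance and could be merged. Finally, $\alpha_i\sigma_i^2+\alpha_i\mu_i^2/(1-\alpha_i)\le1$, so the Cauchy–Schwarz inequality gives $\alpha_i(|\mu_i|+\sigma_i)\le1$. Hence $\pm d_i'(\mu_i\pm\sigma_i)=R/\alpha_i\mp\mu_i-\sigma_i>0$.

(b) Otherwise, moving mass from $P_i$ to a component with smaller $d_j$ lowers $\sum\sigma_i$.

(c) Let $D(z)$ be the integral of $d$ over the interval between $m$ and $z$. Adding a small multiple of $\delta_m$, or of Lebesgue measure on that interval, preserves unimodality. Assign each added point to a component minimizing $d_i$. Maximality gives $d(m)\ge0$ and $D\ge0$. Slicing $f$ horizontally on each side of $m$,
$$0=\int d\,dP=s\,d(m)+\int_{z\neq m}D(z)\,|df|(z).$$
So $f$ varies only at $m$ and at zeros of $D$. These are finitely many, since $D$ is piecewise cubic. They are minima of $D$, so $d$ vanishes there.

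(d) If $s=0$, every point of the highest plateau of $f$ is a mode. Applying (c) to each of these modes gives $d=0$ on the plateau, which is impossible. So $s>0$ and $d(m)=0$. Since $D\ge0$, we have $d\ge0$ near $m$. Thus any $d_i$ vanishing at $m$ equals $\lambda_i(x-m)^2$. If there were two, the component with the larger $\lambda_i$ would be a point mass by (b). For the unique one, $d_i'(m)=0$ and (a) give $p(m)=p_i(m)<0$, so $|m|<1$.

(e) At a step $z>m$, $d$ is negative just to the left and positive just to the right. So $d_i(z)=0$ and $d_i'(z)\ge0$. Likewise a step below $m$ is the smaller root. Both cannot occur in one cell, since $d_i(m)\ge0$. □

Cells are therefore finite unions of intervals, with disjoint interiors. The endpoints of these intervals, the steps and $m$ are called *nodes*. A *displacement* is a continuous function $\xi$ on the support which is affine between nodes and has no corner at $m$.

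Let $P_i^\varepsilon$ be the image of $(1+\varepsilon\xi')P_i$ under $x\mapsto x+\varepsilon\xi(x)$. This moves the nodes and keeps the heights of $f$, so it preserves unimodality for small $|\varepsilon|$. For polynomials $\phi$,
$$\int\phi\,dP_i^\varepsilon=\int\Big\{\phi+\varepsilon(\phi\xi)'+\frac{\varepsilon^2}2(\phi'\xi^2)'\Big\}dP_i+O(\varepsilon^3).$$

In general, let a measure with mass $\alpha$, mean $\mu$ and standard deviation $\sigma$ be perturbed so that the integrals of $1$, $x-\mu$ and $(x-\mu)^2-\sigma^2$ become $\alpha+\varepsilon n_0+\cdots$, $\varepsilon n_1+\cdots$ and $\varepsilon n_2+\varepsilon^2q+\cdots$. Expanding the square root of the variance gives
$$\frac{d^2\sigma}{d\varepsilon^2}\Big|_{0}=\frac1{\alpha\sigma}\Big\{q-\frac{n_1^2+n_0n_2+n_2^2/(4\sigma^2)}{\alpha}\Big\}.\tag{2}$$

Let $S_i(\xi)$ be this second derivative for $P_i^\varepsilon$. It is a quadratic form in the restriction of $\xi$ to the cell. *It is unchanged when an affine function is added to $\xi$.* Indeed, adding one of slope $l$ replaces $\sigma(\varepsilon)$ by $(1+\varepsilon l)\,\sigma(\varepsilon/(1+\varepsilon l))$, which has the same second derivative at $0$.

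With $\Delta_z=f(z-)-f(z+)$, define
$$Q(\xi,\chi)=\int(x\xi\chi)'\,dP=s\,(x\xi\chi)'(m)+\sum_z\Delta_z\,z\,\xi(z)\chi(z),\qquad T=Q-R\sum_iS_i,$$
where $z$ runs over the steps and $m$. We use one letter for a quadratic form and its bilinear form.

**Lemma 3** (Second variation) *$T$ is not positive definite on any three-dimensional space of displacements.*

*Proof* Such a space contains some $\xi\ne0$ for which the perturbation of $P$ has $n_1=n_2=0$. By Eq. (2), $T(\xi)$ is then the second derivative of $\sigma_P-R\sum\sigma_i$, which has a maximum at $\varepsilon=0$. □

We shall also use that, for $a$ interior to the support,
$$\tau(a):=\int_{x\le a}(a-x)(a-3x)\,dP>0.\tag{3}$$
This is clear for $a\le0$. For $a>0$, the integral over the whole line is $a^2+3$, and on $x>a$ the integrand is at most $3x^2$.

A *hole* of $P_i$ is the closure $[a,a']$ of a bounded gap in its cell. It is a *right* hole if $a>m$, a *left* hole if $a'<m$, and *central* otherwise. The edge $a'$ is *exposed* if $a'>\mu_i+\sigma_i$, and $a$ is exposed if $a<\mu_i-\sigma_i$.

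Suppose $\xi$ agrees with an affine function at all nodes of the cell except an exposed edge $a'$, where it exceeds that function by $y$. Suppose the next node of the cell is not $m$, as will always be the case. Then Eq. (2) applies with $h=f(a'+)$ and
$$n_0=-hy,\quad n_1=-hy(a'-\mu_i),\quad n_2=-hy\{(a'-\mu_i)^2-\sigma_i^2\},\quad q=-hy^2(a'-\mu_i).$$
Since $n_0n_2\ge0$,
$$-RS_i(\xi)=Ey^2\quad\text{with}\quad E\ge h\,p_i'(a')>0.\tag{4}$$
This formula and the next two lemmas have mirror images, which we use freely.

**Lemma 4** (Holes) *Let $H=[a,a']$ be a hole of $P_i$.*

(a) *Any cell meeting the interior of $H$ is contained in $H$.*

(b) *$H$ has an exposed edge.*

(c) *If $H$ is a right hole, then $a'$ is exposed and $d_i>0$ on $[a',\infty)$. In particular, the cell of $P_i$ contains no step in $[a',\infty)$.*

*Proof* (a) For such a cell $j$, the quadratic $p_j-p_i$ is non-negative at $a,a'$ and negative somewhere between them. So it is positive outside $H$.

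(b) Put $\varphi=p_i-\min_jp_j$. By (a), $\int_Hp_i\,dP=\int_H\varphi\,dP>0$. So $p_i>0$ somewhere in $H$.

(c) As $\varphi\ge0$ vanishes at $a$ and $a'$, we have $\int_Hp_i'f=\int_H\varphi'f=\sum_{z\in H}\Delta_z\varphi(z)\ge0$. Thus $\mu_i$ is at most the mean of $P$ on $H$, which is at most the midpoint of $H$. By (b), $a'$ is exposed.

By Lemma 2(a), it remains to prove $d(a')>0$. We use induction on the number of cells in $H$. Let $j$ be the cell in $H$ that ends at $a'$. If it has a hole, the induction hypothesis applies. If it is an interval with an interior step, Lemma 2(e) applies.

Otherwise $P_j$ is uniform. Transfer its mass in $(a'-\varepsilon,a')$ to $P_i$. The first derivative of $\sigma_i+\sigma_j$ vanishes because $p_i(a')=p_j(a')$. Now $\sigma_j$ is affine in $\varepsilon$, and $\sigma_i$ has negative second derivative by the calculation for Eq. (4), with $h=f(a'-)$. This contradicts maximality. □

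**Lemma 5** (Stretching a hole) *Let $H=[a,a']$ be a right hole of $P_i$ containing no other hole. Some cell in $H$ has a left end $c$ with the following property. The displacement $\xi_H$, equal to $(x-c)_+$ at the nodes in $H$ and to $0$ at all other nodes, satisfies $T(\xi_H)>0$.*

*Proof* All cells in $H$ are intervals, so
$$T(\xi_H)=\sum_{c<z<a'}\Delta_z\,z(z-c)^2+E(a'-c)^2.\tag{5}$$
If $(a,a')$ contains no step, take $c=a$. If it contains a positive step $z$, take the cell $[c,c']$ with $c<z\le c'$; then every term is positive.

In the remaining case, $-1<a<0$ and all steps in $H$ are non-positive. Take $c=a$, and put $\ell=a'-a$ and $h=f(a')$. On $H$ define
$$\Gamma(x)=f(a+)d(a)-\int_a^xtf(t)\,dt,\qquad\Psi(x)=2\int_a^x\Gamma-(x-a)\Gamma(x).$$
Since $d$ vanishes at the steps, $\Gamma=fd+g$, where $g(x)=-\int_a^x(\min_jp_j)'f$ vanishes at the ends of every cell. The function $\Gamma'=-xf$ is non-increasing on $H$. Hence $\Psi$ is convex, with $\Psi(a)=0$ and $\Psi'(a+)=f(a+)d(a)$.

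Integrate by parts in Eq. (5), and use Eq. (4), $\Gamma(a')=hd(a')$ and $\ell\,d_i'(a')\ge d(a')-d(a)$. This gives
$$T(\xi_H)\ge\int_H\{(x-a)^2+2x(x-a)\}f+h\ell^2d_i'(a')>\Psi(a')-h\ell\,d(a).$$
If $d(a)\ge0$, the right side is non-negative by convexity of $\Psi$.

If $d(a)<0$, it suffices by convexity to prove $\Psi(a_1)\ge0$, where $[a,a_1]$ is the first cell in $H$, say that of $P_j$. Since $p_j(a)<p(a)<0$, this component is not uniform. It has an interior step $z\le0$, followed by a height $h_1$.

The function $g$ is concave on $[a,z]$ and on $[z,a_1]$, and $g(z)=h_1\{p_j(a_1)-p(z)\}\ge h_1p_j(a_1)$. Also $p$ is convex and is negative on $[a,z]$. Therefore, integrating over $[a,a_1]$,
$$2\int g\ge(a_1-a)h_1p_j(a_1),\qquad2\int fd=-2\int pf\ge-2h_1\int p\ge-(a_1-a)h_1p(a_1).$$
Adding these inequalities gives $\Psi(a_1)\ge0$. □

*Proof of Theorem 1* By Lemma 4(a), the convex hulls of two cells are nested or have disjoint interiors. Call a cell *outer* if it lies in no hole. Let $[b_0,b]$ be the support.

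If $b_0<m<b$, the steps $b_0$ and $b$ belong to different outer cells, whose hulls cannot both contain $m$. So in every case we may assume, after reflection, that $b>m$ and that the cell $U$ containing $b$ lies to the right of $m$. By Lemmas 4(c) and 2(e), $U$ is an interval and $P_U$ is uniform. Hence $p(b)=p_U(b)>0$ and $b>1$.

Let $\eta$ be $1$ at $b$ and $0$ at the other nodes. Then $T(\eta)>0$, and $\eta$ is $T$-orthogonal to every displacement vanishing at $b$.

Suppose a displacement is given at one end of an interval cell, and is zero there if that end is a step. To *continue* it means to extend it affinely so that it vanishes at the step of the cell. If the cell has no further step, we extend it as a constant. The cell then contributes nothing to $\sum S_i$.

*Part 1: no outer cell has a right hole.* Otherwise let $H=[a,a']$ be the rightmost such hole, and let $a''$ be the right end of the cell that owns it. There is no step in $[a',a'']$, and all cells beyond $a''$ are intervals. Let $\xi$ equal $a-x$ for $x\le a$ and at $a''$, let it vanish on $H$, and continue it to $b$. Then
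$$T(\xi)=\tau(a)+E(a'-a)^2>0.$$
If $H$ contained another hole, take a minimal one, $H'$. Then $\eta,\xi,\xi_{H'}$ would be positive and mutually orthogonal for $T$, contradicting Lemma 3. So Lemma 5 applies to $H$ itself, and for real $y_1,y_2$,
$$T(y_1\xi_H+y_2\xi)=Q(\xi_H)y_1^2+\tau(a)y_2^2+E\{(a'-c)y_1+(a'-a)y_2\}^2.\tag{6}$$
If $Q(\xi_H)\ge0$, this form is positive definite, and adjoining $\eta$ contradicts Lemma 3.

Suppose $Q(\xi_H)<0$. Then $m<a\le c<0$. Let $\omega$ equal $1$ up to $a''$, and continue it to $b$. We have
$$T(\omega)=P((-\infty,a'])-a'f(a')>0,\qquad T(\omega,\xi)=\int_{x\le a}(a-2x)\,dP>0.$$
The first inequality uses $f\ge f(a')$ on $[0,a']$ when $a'>0$. For $z>c$ we have $|c|\,z(z-c)\le z(z-c)^2$, so
$$T(\omega,\xi_H)=\sum_{c<z<a'}\Delta_z\,z(z-c)\le Q(\xi_H)/|c|<0.$$
Thus $\xi_H+y\xi$ is orthogonal to $\omega$ for some $y>0$. It is positive for $T$, by Lemma 5 and Eq. (6). With $\omega$ and $\eta$, this again contradicts Lemma 3.

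*Part 2: $b_0=m$.* Suppose $b_0<m$. Select one exposed edge of each central hole, and call the other edge its *anchor*. By Lemma 4(c) and Part 1, the cell $V$ containing $b_0$ is an interval or has exactly one hole, which is central.

If $V$ is an interval, let $\eta_0$ be $1$ at $b_0$ and $0$ at the other nodes. Otherwise take a non-constant affine function vanishing at the anchor. Let $\eta_0$ agree with it at the two extreme points of $V$ and vanish on the hole, and continue $\eta_0$ to $b$. In both cases $\eta_0$ vanishes near $m$ and at every step except $b_0$. Since $b_0<0$ and $\Delta_{b_0}<0$, Eq. (4) gives $T(\eta_0)\ge Q(\eta_0)>0$.

A minimal left or right hole $H$ would now give a third positive displacement $\xi_H$. It vanishes on $V$ and at $b$, so it is orthogonal to $\eta_0$ and $\eta$. Therefore all holes are central, and the modal cell is an interval.

On the modal cell choose an affine $\chi$ with $\chi(m)=1$ and
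$$s\{1+2m\chi'(m)\}+m\Delta_m>0.$$
This is possible whether or not $m=0$. Extend $\chi$ outwards, continuing it across interval cells. When both edges of a hole have been reached, choose an affine function that agrees with $\chi$ at the anchor and vanishes at the step, if any, of the surrounding cell. These conditions are compatible, because $\chi$ vanishes at every step already reached. Use this function at the remaining nodes of that cell.

By Eq. (4), $T\ge Q$ on the span of $\eta,\eta_0,\chi$. In this basis $Q$ is diagonal with positive entries, contradicting Lemma 3.

Hence $b_0=m$, and $m<0$ because the mean is $0$. Every hole is now a right hole, so by Part 1 there are none. □

## 4 Unimodal densities

**Theorem 2** (Inequality on unimodal densities) *Let $P$ be a unimodal law on the line with finite variance. For every $k$ and every decomposition $P=P_1+\dots+P_k$,*
$$\sigma_P\le C\,(\sigma_1+\dots+\sigma_k),$$
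*where $C=1.1867\ldots$ is given by Eq. (1).*

*Proof* Otherwise take the least $k$ with $R=C_k>C$, and a maximizer as in Theorem 1. By Lemma 6 below, $f$ equals a constant $h$ on $(m,b)$. Let the support and the first cell have lengths $xs/h$ and $ts/h$. All other components are uniform, so
$$R=\frac{F(x)}{x-\{t-F(t)\}}.$$
If $x\ge t_0$, this is at most $F(x)/(x-\gamma)\le C$. If $x<t_0$, then $t-F(t)\le x-F(x)$ and $R\le1$. Both cases contradict $R>C$, so it remains to prove the lemma.

**Lemma 6** *If $R>C$, a maximizer as in Theorem 1 has no step in $(m,b)$.*

*Proof* Let $x$ be a common endpoint of two cells. Integrating $d'f$ over $[x,b]$ gives
$$f(x+)\,d(x)=\int_x^btf(t)\,dt>0,\tag{7}$$
so $x$ is not a step.

Suppose that $z$ is the last step in $(m,b)$. It is interior to a cell $A=[a,a']$ with $m<a$ and $a'<b$. Let $h_0>h$ be the heights of $f$ on its two sides. Adjacent uniform components of equal height could be merged at no cost, so $U=[a',b]$.

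We have $z\le0$. Otherwise the displacement equal to $(x-a)_+$ up to $a'$ and to $0$ at $b$ is positive for $T$. Together with $(a-x)_+$ and $\eta$, it contradicts Lemma 3 by Eq. (3). Put $\zeta=-z\in[0,1)$.

Since $P_U$ is uniform,
$$p_A(a')=p_U(a')=p_U(b)=p(b)=\frac R{\sqrt{12}\,h}.\tag{8}$$
Let $u_0=P([m,a])$, $u_1=h_0(z-a)$ and $v=u_0/u_1$. We shall derive incompatible upper and lower bounds on $v$.

*The shape of $P_A$.* In the coordinate $y=(x-\mu_A)/\sigma_A$, denote the points $a,z,a'$ by $-X,Z,Y$. The density decreases, so $Y>X$. The preceding component has mean at most the midpoint of its cell and standard deviation less than half the length. Its parabola is therefore positive at $a$. So $p_A(a)>0$, that is, $X>1$.

The mean and variance of $P_A$, and Eq. (8), give
$$h_0(X^2-Z^2)=h(Y^2-Z^2),\qquad h_0\int_{-X}^Z(1-y^2)\,dy=h\int_Z^Y(y^2-1)\,dy,\tag{9}$$
$$h_0(X+Z)+h(Y-Z)=\sqrt3\,h\,(Y^2-1).$$
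The first equation shows that $\delta=X-Z>0$. Eliminating $h_0/h$, the other two become
$$XZ+\delta Y=3,\qquad Y^2-3=\delta\,(Y-\sqrt3)(\sqrt3Y+1).$$
As $Y^2-3=(Y-X)(Y+Z)>0$, we obtain
$$\delta=\frac{Y+\sqrt3}{\sqrt3Y+1},\qquad Z^2+\delta(Y+Z)=3,\qquad X=Z+\delta.\tag{10}$$

Here $1/\sqrt3<\delta<\sqrt3/2$, so $Z>0$, and $Y$ determines the shape. We have $\delta'<0$ and $|\delta'|(Y+Z)\le4Y/(\sqrt3Y+1)^2\le1/\sqrt3<\delta$. Hence $\delta$, $Z$ and $X$ decrease with $Y$. Since $X=1$ at $Y=2+\sqrt3$, it follows that $\sqrt3<Y<2+\sqrt3$ and $Z<\sqrt3/2$. Define
$$\beta=\frac{1-Z^2}{Y^2-1},\qquad\kappa=\frac{X^2-1}{1-Z^2},\qquad\theta=\frac{\delta(Y-\delta)}{3(Y^2-1)},\qquad\rho=\frac{Y-\delta}{X+Z}.$$
Then $\kappa$ decreases and $\rho$ increases with $Y$. Also $\theta$ decreases, because its formula is increasing in $\delta$ and decreasing in $Y$. Equation (10) gives the following values, with $\delta$ and $Z$ rounded.

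| $Y$ | $\sqrt3$ | 2.5 | 2.8 | 3 | 3.4 | 3.6 | $2+\sqrt3$ |
|---|---|---|---|---|---|---|---|
| $\delta$ | .8660 | .7940 | .7747 | .7637 | .7450 | .7369 | .7321 |
| $Z$ | .8660 | .6859 | .6030 | .5426 | .4059 | .3264 | .2679 |
| $\theta\le$ | .1250 | .0861 | .0765 | .0712 | .0625 | .0589 | .0567 |
| $\kappa\ge$ | 8 | 2.24 | 1.41 | 1.00 | .38 | .14 | 0 |

Equation (10) also gives
$$1-Z^2=\frac{Y+Z}{\sqrt3}+\frac23\cdot\frac{\sqrt3Y+\sqrt3Z}{\sqrt3Y+1}-2.$$
Since $Z<\sqrt3/2$, this is at most $Y/\sqrt3-3/4\le(Y^2-1)/7$. For $Y\ge3$ we have $Z<1/\sqrt3$, and it is at most $Y/\sqrt3-1\le(Y^2-1)/10$. Evaluating $\rho$ at $3$ and $2+\sqrt3$, we conclude that
$$\beta\le\tfrac17,\ \ \rho\le1.21\quad(Y\le3);\qquad\beta\le\tfrac1{10},\ \ \rho\le2.37\quad(Y\ge3).\tag{11}$$

*An upper bound on $v$.* Put $e=p/p(b)=(x^2-1)/(b^2-1)$ and $e_A=p_A/p(b)=(y^2-1)/(Y^2-1)$. The mean of $-e_A$ on $[a,z]$ is $\theta$. From $d(z)=0$, $\int_z^bd=0$ and $\int_Up_U=0$, we get
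$$\beta=\frac{1-\zeta^2}{b^2-1},\qquad J:=h\int_z^be=h\int_z^{a'}e_A=\theta u_1.\tag{12}$$

Let $u=u_0+u_1=1-h(b-z)$ and $r=h(b-z)/u$. We have $hb^3/3\le1$, and $hb^2>R/\sqrt3$ by Eq. (8). Thus $hb>R^2/9>0.156$, and $r>0.18>t_0$.

Under $P$, the variable $(x-z)_+$ has standard deviation $uF(r)/(\sqrt{12}\,h)$. Integration by parts, the Cauchy–Schwarz inequality and Eq. (1) give
$$R\Big(b-z-\frac Jh\Big)=\sqrt{12}\int x(x-z)_+\,dP\le\frac uhF(r)\le C\Big(b-z-\frac{\gamma u}h\Big).$$
Since $R>C$, this forces $J>\gamma u\ge u/21$. Therefore
$$v<21\theta-1.\tag{13}$$

*The position of the step.* Evaluate $h\int_z^be=\theta h_0(z-a)$ using Eq. (9). The result is
$$b-\frac{3-\zeta^2}{b-\zeta}=\rho\,(z-a).$$
As $a>-1$, it follows that
$$b-\frac3{b-\zeta}-\rho(1-\zeta)\le0,\qquad\text{where }b=\sqrt{1+(1-\zeta^2)/\beta}.$$
Replacing $\beta,\rho$ by their bounds in Eq. (11) can only decrease the left side. The resulting function of $\zeta$ is concave, since $b$ is concave in $\zeta$. For $Y\le3$ it exceeds $0.5$ at $\zeta=0$ and $0.1$ at $\zeta=0.6$. For $Y\ge3$ it exceeds $0.04$ at $\zeta=0$ and $0.06$ at $\zeta=0.7$. Hence
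$$\zeta>0.6\quad(Y\le3),\qquad\zeta>0.7\quad(Y\ge3).\tag{14}$$

*A lower bound on $v$.* Put $t=(1-a^2)/(1-\zeta^2)>0$. Since $m>-1$, Eq. (7) gives
$$u_0\ge\int_{[m,a]}(-x)\,dP=h_0d(a)=\tfrac12h_0(1-\zeta^2)(\kappa+t).$$
Also $u_1\le h_0(1-\zeta)$, so
$$v\ge\tfrac12(1+\zeta)(\kappa+t).\tag{15}$$

For $Y\ge3$ we need a bound on $t$. Since $\int e\,dP=0$, we have $J=\int_{[m,z]}(-e)\,dP$. On $[m,a]$, $-e\le t\beta$. By Eq. (14), the mean of $-e$ on $[a,z]$ is
$$\frac{(1+t)\beta}2+\frac{(z-a)^2}{6(b^2-1)}\le\beta\Big\{\frac{1+t}2+\frac{1-\zeta}{6(1+\zeta)}\Big\}\le\beta\Big(0.53+\frac t2\Big).$$
Thus $\theta/\beta\le0.53+(v+\frac12)t$. On the other hand,
$$3(Y^2-1)\big(\theta-\tfrac34\beta\big)=\tfrac34-\delta^2-\delta Z+\tfrac54Z^2\ge\tfrac34-\tfrac65\delta^2>0.$$
Consequently
$$t\ge\frac{0.22}{v+0.5}\qquad(Y\ge3).\tag{16}$$

On each range of $Y$ below, use $\theta$ at the left end and $\kappa$ at the right end.

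| Range of $Y$ | Upper bound on $v$, Eq. (13) | Lower bound on $t$ | Lower bound on $v$, Eqs. (14), (15) |
|---|---|---|---|
| $[\sqrt3,\,2.5]$ | 1.63 | 0 | 1.79 |
| $[2.5,\,2.8]$ | 0.81 | 0 | 1.12 |
| $[2.8,\,3]$ | 0.61 | 0 | 0.80 |
| $[3,\,3.4]$ | 0.50 | 0.22 | 0.51 |
| $[3.4,\,3.6]$ | 0.32 | 0.26 | 0.34 |
| $[3.6,\,2+\sqrt3]$ | 0.24 | 0.29 | 0.246 |

Every row is contradictory. This establishes Lemma 6, and with it Theorem 2. □

We next show that the constant cannot be improved.

**Theorem 3** (Optimality) *For every $k\ge2$, $C_k=C$. Among unimodal laws with a density and finite variance, the supremum of $\sigma_P/\sum\sigma_i$ is still $C$, already for two components, but it is not attained.*

*Proof* Let $x$ attain the maximum in Eq. (1). Normalize the sum of $\delta_0$ and Lebesgue measure on $[0,x]$, and cut it at $t_0$. The ratio is $F(x)/(x-\gamma)=C$. Replacing $\delta_0$ by $\mathcal U(-\varepsilon,0)$ gives unimodal densities whose ratios tend to $C$ as $\varepsilon\to0$.

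A density attaining $C$ would be a maximizer with $R=C>1$ and all $\sigma_i>0$. These are the only properties needed in Lemma 2 to prove (b), (c) and $s>0$. The law would thus have an atom, a contradiction. □

**Remark 1** For nearly symmetric densities, the slicing argument of Chia and Nakano (2009) gives a complementary bound. Let $f=\sum\alpha_ig_i$ be unimodal with finite variance. Let $\{f>y\}$ have length $L(y)$ and midpoint $c(y)$, and put $L_i(y)=\int_{\{f>y\}}\alpha_ig_i/f$.

A density bounded by $M$ has variance at least $1/(12M^2)$ (their Lemma 1). Applied to each slice, this gives $\|L_i\|_3^3\le12\alpha_i\sigma_i^2$. The Minkowski and Hölder inequalities then give $\|L\|_3^3\le12(\sum\sigma_i)^2$. Since $\sigma_f^2=\int\{L^3/12+(c-\mu_f)^2L\}\,dy$, we obtain, with Theorem 2,
$$\sigma_f^2\le\Big(\sum\sigma_i\Big)^2+\min\Big\{\int(c-\mu_f)^2L\,dy,\ (C^2-1)\Big(\sum\sigma_i\Big)^2\Big\}.$$
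For symmetric $f$ the integral vanishes, and their inequality is recovered.

## 5 Distinguishing multimodality from skewness

**Example 2** (Two $\mathcal M$-decomposable densities) The L-shaped density in Example 2 of Chia and Nakano (2009) has a decomposition with $\sigma_f/(\sigma_g+\sigma_h)\approx1.056$. The three-peaked density in their Example 3 has one with ratio above $1.31$. Their theorem gives the same conclusion for both: the density is not symmetric unimodal.

Theorem 2 separates the two cases. Since $1.31>C$, the three standard deviations alone prove that the second density is not unimodal. By Theorem 3, any threshold below $C$ would wrongly reject some unimodal density.

## 6 Concluding remarks

On the line, the exact cost of dropping symmetry from the inequality of Chia and Nakano is the factor $C=1.1867\ldots$. Splitting a unimodal density with finite variance, into any finite number of components of any shape, reduces the total standard deviation by less than $16\%$. The worst case is approached by a narrow spike at one end of a uniform density, cut slightly beyond the spike.

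The proof relies on the order of the real line, and we make no claim in higher dimensions. The criterion concerns population moments. Using it as a test of unimodality would also require control of the sampling error.

## References

Boedihardjo, M. T., Xie, Y. (2026). Mixture and separation of log-concave measures. arXiv:2607.17368.

Chia, N., Nakano, J. (2008). $\mathcal M$-decomposability, elliptical unimodal densities, and applications to clustering and kernel density estimation. arXiv:0802.1669.

Chia, N., Nakano, J. (2009). $\mathcal M$-decomposability and symmetric unimodal densities in one dimension. *Annals of the Institute of Statistical Mathematics*, *61*, 275–289.

Dharmadhikari, S. W., Joag-Dev, K. (1988). *Unimodality, convexity, and applications*. Academic Press.

Jacobson, H. I. (1969). The maximum variance of restricted unimodal distributions. *Annals of Mathematical Statistics*, *40*, 1746–1752.

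Johnson, N. L., Rogers, C. A. (1951). The moment problem for unimodal distributions. *Annals of Mathematical Statistics*, *22*, 433–439.

Karlin, S., Studden, W. J. (1966). *Tchebycheff systems: With applications in analysis and statistics*. Interscience.
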